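\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathcal U}
\newcommand{\XX}{\mathcal X}

\title{\bf The Many-Level Limit of Linear-Quadratic Stackelberg Games of BSDEs with Partial Information: Global Existence for Two Types of Players, Blow-Up for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:} We study open-loop linear-quadratic Stackelberg games of backward stochastic differential equations (BSDEs) in which $N$ players commit one after another. State weights are nonnegative, control weights are uniformly positive, and each player's control and control cost carry the factor $1/N$. A player's type consists of his filtration, control coefficient and cost weights. We let $N\to\infty$, assuming that the frequencies of the types along the hierarchy converge. With two types, the equilibria always converge, at an explicit rate, to a limit given by an operator differential equation in the rank. No smallness condition or relation between the types is needed. With three types this equation can blow up at a finite rank, even for a scalar state, deterministic coefficients and nested filtrations. We also give three conditions under which the limit exists for any finite number of types. One is that the state cost is common. The limiting cost is then the value of a single control problem and does not depend on the order of play. If, in addition, the types are evenly mixed, the limiting controls are arcsine averages of optimal controls. A pension fund problem is solved explicitly.

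\section{Introduction}

In the game introduced by Stackelberg \cite{S52}, one player commits to a decision and another responds. The second player's problem is solved first, and his response becomes a constraint for the first. With more levels the procedure is repeated, so each player anticipates all the responses below him. We ask what this procedure produces when the hierarchy is very deep.

For stochastic systems, Yong \cite{Yong02} treated the two-level linear-quadratic (LQ) game by Riccati equations. Shi et al.\ \cite{SWX16} allowed the follower to know less than the leader. Moon and Ba\c{s}ar \cite{MB18} and Chen and Shi \cite{CS26} considered large populations of followers, while keeping two levels. Li and Yu \cite{LY18} characterized the equilibrium of a multilevel LQ game by a self-similar forward-backward system. In this approach each new level doubles the system, so $N$ levels lead to Riccati equations of dimension $2^{N-1}n$, where $n$ is the dimension of the state.

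BSDEs, whose general theory begins with Pardoux and Peng \cite{PP90}, describe systems that must reach a prescribed terminal value. Lim and Zhou \cite{LZ01} solved the backward LQ control problem. Huang et al.\ \cite{HWX09} and Wang et al.\ \cite{WWY} studied backward control with partial information, and Feng et al.\ \cite{FHH22} studied a constrained backward Stackelberg game. Our starting point is the game of Zheng and Shi \cite{ZS19}, in which a fully informed leader and a partially informed follower steer one BSDE to a common terminal value. Their feedback solution assumes that four Riccati equations of dimension $2n$ are solvable. In their pension application, the two players represent two kinds of contributors. We replace each representative by many members, each with his own rank.

Long hierarchies have been studied in static games with scalar actions. Robson \cite{R90} and Badev et al.\ \cite{BPZ26} considered large sequential oligopolies. Hinnosaar \cite{H18} solved sequential contests by propagating the inverse of the response map, an idea that we use in operator form. Varian \cite{V94} showed that sequential play can reduce the supply of a public good. We know of no corresponding limit theorem for stochastic differential games. There, differences in information and costs produce operators that do not commute, and small responses may amplify each other along the hierarchy.

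The results below concern the LQ game of Section 2, with definite control weights, nonnegative state weights and the scaling $1/N$. The limit statements assume that the type frequencies converge.

(1) With two types, as in \cite{ZS19}, the equilibria are bounded uniformly in $N$ and in the order of play. They converge to a limit described by one operator equation, which we call the depth equation. The coefficients may be random and the two filtrations are arbitrary. See Theorems 3.2 and 3.3.

(2) The number two is sharp. We construct a scalar game with three types whose limiting costs tend to infinity as a coefficient approaches a finite value. From that value on, the depth equation has no global solution. See Theorem 3.4.

(3) The limit exists for any finite number of types in three cases. These are a common state cost, state costs on $y(0)$ only, and deterministic coefficients with a $z$-free generator and filtrations generated by components of the Brownian motion. See Theorem 3.5.

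(4) For a common state cost we identify the limiting cost, and for evenly mixed types we also identify the controls. With deterministic coefficients and the two filtrations of \cite{ZS19}, they are expressed through a one-parameter family of pairs of $n\times n$ Riccati equations, which are always solvable. See Theorems 4.1--4.3.

Section 2 sets up the game. Section 3 treats general costs and Section 4 a common state cost. Section 5 returns to the pension fund, and Section 6 lists what remains open.

\section{Problem Formulation}

Let $T>0$, and let $W=(W_1,\dots,W_d)$ be a Brownian motion with augmented filtration $\mathcal F_t$. For a filtration $\mathcal G_t\subseteq\mathcal F_t$, we write $L^2_{\mathcal G}(0,T;\R^n)$ for the square-integrable $\mathcal G_t$-progressive processes. Hilbert spaces are real and separable. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\Gamma^{-*}=(\Gamma^{-1})^*$.

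There are $m$ types. Type $i$ has a filtration $\mathcal G^i_t\subseteq\mathcal F_t$ and the control space $\UU_i=L^2_{\mathcal G^i}(0,T;\R^{n_i})$. Player $k\in\{1,\dots,N\}$ has type $\theta_k$, which may depend on $N$, and chooses $v_k\in\UU_{\theta_k}$. Player $N$ commits first and player $1$ last. The state equation is
\begin{equation}\label{state}
-dy=\Big[Ay+\sum_{\ell=1}^dC_\ell z_\ell+\frac1N\sum_{k=1}^NB_{\theta_k}v_k\Big]dt-\sum_{\ell=1}^dz_\ell\,dW_\ell,\qquad y(T)=\xi,
\end{equation}
where $\xi\in L^2_{\mathcal F_T}(\Omega;\R^n)$. Put $X=(y(0),y,z)$. Player $k$ minimizes
\begin{equation}\label{cost}
\begin{aligned}
J_k&=\Lambda_{\theta_k}(X)+\frac1{2N}\E\int_0^T\langle R_{\theta_k}v_k,v_k\rangle dt,\\
\Lambda_i(X)&=\frac12\langle G_iy(0),y(0)\rangle+\frac12\E\int_0^T\Big[\langle Q_iy,y\rangle+\sum_\ell\langle S_{i\ell}z_\ell,z_\ell\rangle\Big]dt.
\end{aligned}
\end{equation}
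The factors $1/N$ divide a fixed total control capacity among the players. We assume throughout:

\medskip
{\bf(A1)} {\it $A,C_\ell,B_i,Q_i,S_{i\ell},R_i$ are bounded and $\mathcal F_t$-progressive, and $G_i$ is a constant matrix.}

{\bf(A2)} {\it The weights are symmetric, $G_i,Q_i,S_{i\ell}\ge0$, and $R_i$ is uniformly positive definite.}

\begin{definition}
A Stackelberg equilibrium is a family of reaction maps $\bar v_k(v_{k+1},\dots,v_N)\in\UU_{\theta_k}$ with the following property. For every $k$ and all admissible $v_{k+1},\dots,v_N$, the control $\bar v_k$ minimizes $J_k$ when players $k-1,\dots,1$ use their reaction maps. The resulting controls and state are denoted by $v_k^N$ and $X^N$.
\end{definition}

As in \cite{ZS19}, a player knows the announced controls as random processes, but learns nothing from their realizations. For $N=m=2$ this includes the LQ game of \cite{ZS19}, up to a rescaling of $B_i$ and $R_i$. For limit statements we also assume:

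\medskip
{\bf(A3)} {\it There are measurable $p_1,\dots,p_m:[0,1]\to[0,1]$ with sum $1$ such that}
\[
\delta_N:=\frac1N+\max_{i,k}\Big|\frac1N\#\{j\le k:\theta_j=i\}-\int_0^{k/N}p_i(s)\,ds\Big|\longrightarrow0.
\]
For example, $\delta_N=O(1/N)$ if the types alternate cyclically, or if they occupy consecutive blocks in fixed proportions.

Give $\UU_i$ the inner product $\E\int_0^T\langle R_iu,v\rangle dt$, and let $\XX=\R^n\times L^2_{\mathcal F}(0,T;\R^n)^{1+d}$. Put $h=1/N$. By the standard estimate for linear BSDEs,
\begin{equation}\label{abs}
X=X^0+h\sum_{k=1}^NL_{\theta_k}v_k,\qquad J_k=\frac12\langle M_{\theta_k}X,X\rangle+\frac h2\|v_k\|^2.
\end{equation}
Here $X^0$ is the uncontrolled state, $L_i:\UU_i\to\XX$ is bounded, and $M_i\ge0$ is multiplication by the state weights. Set
\[
K_i=L_iL_i^*,\qquad F_i=M_i^{1/2},\qquad \gamma=\max_i\|F_i\|\cdot\max_j\|L_j\|.
\]
The information of type $i$ enters through $K_i$. Subsections 3.1--3.3 use only \eqref{abs}, so they apply to any game of this form on Hilbert spaces.

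\section{The General Problem}

\subsection{Optimization Level by Level}

Define
\begin{equation}\label{rec}
\Gamma_0=I,\qquad \Gamma_k=\Gamma_{k-1}+hK_{\theta_k}\Gamma_{k-1}^{-*}M_{\theta_k},\qquad \Psi_k=\Gamma_k^{-1}.
\end{equation}
The dependence of these operators on $N$ is suppressed.

\begin{theorem}\label{finite}
Every $\Gamma_k$ is invertible. The game has a unique Stackelberg equilibrium, and
\begin{equation}\label{eqN}
X^N=\Psi_NX^0,\qquad v_k^N=-L_{\theta_k}^*\Psi_{k-1}^*M_{\theta_k}X^N.
\end{equation}
Moreover, with $l=\theta_k$ and $H_k=F_l\Psi_{k-1}L_l$,
\begin{gather}
\Psi_k=\Psi_{k-1}-h\Psi_{k-1}L_lH_k^*(I+hH_kH_k^*)^{-1}F_l\Psi_{k-1},\label{wood}\\
F_l\Psi_k=(I+hH_kH_k^*)^{-1}F_l\Psi_{k-1},\qquad \Psi_kL_l=\Psi_{k-1}L_l(I+hH_k^*H_k)^{-1}.\label{contr}
\end{gather}
\end{theorem}

\begin{proof}
If $\Gamma_{k-1}$ is invertible, then $\Gamma_k=\Gamma_{k-1}+hL_lH_k^*F_l$. Since $I+hH_kH_k^*\ge I$, the Woodbury identity shows that $\Gamma_k$ is invertible, with inverse \eqref{wood}. Multiplying \eqref{wood} by $F_l$ on the left, or by $L_l$ on the right, gives \eqref{contr}.

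Let $a=X^0+h\sum_{j>k}L_{\theta_j}v_j$. We claim that players $k,\dots,1$ have unique reactions and produce the state $\Psi_ka$. This is trivial for $k=0$. If it holds for $k-1$, player $k$ faces $X=\Psi_{k-1}(a+hL_lv)$. His cost is uniformly convex in $v$, and its unique minimizer is characterized by $v=-L_l^*\Psi_{k-1}^*M_lX$. Thus $\Gamma_{k-1}X=a-hK_l\Psi_{k-1}^*M_lX$, that is, $\Gamma_kX=a$. This proves the claim and \eqref{eqN}.
\end{proof}

\subsection{The Depth Equation}

Treating $s=k/N$ as a continuous rank in \eqref{rec} leads to the {\it depth equation}
\begin{equation}\label{depth}
\Gamma(s)=I+\int_0^s\sum_{i=1}^mp_i(r)K_i\Gamma(r)^{-*}M_i\,dr.
\end{equation}
A solution is a norm-continuous family of invertible operators, and we write $\Psi(s)=\Gamma(s)^{-1}$. The maps $f_i(\Gamma)=K_i\Gamma^{-*}M_i$ are locally Lipschitz. Hence there is a unique maximal solution. We call it {\it global} if it is defined on $[0,1]$.

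\begin{theorem}\label{limit}
Let {\bf(A1)--(A3)} hold. Below, $C$ does not depend on $N$.

(i) If \eqref{depth} has a solution on $[0,\bar s]$, then $\max_{k\le\bar sN}\|\Psi_k-\Psi(k/N)\|\le C\delta_N$.

(ii) The solution is global if and only if $\liminf_{N\to\infty}\max_{k\le N}\|\Psi_k\|<\infty$.

(iii) In that case, put $X^\infty=\Psi(1)X^0$ and $v_i^\infty(s)=-L_i^*\Psi(s)^*M_iX^\infty$. Then
\begin{equation}\label{rate}
\|X^N-X^\infty\|+\max_{k\le N}\|v_k^N-v^\infty_{\theta_k}(k/N)\|\le C\delta_N\|X^0\|.
\end{equation}
\end{theorem}

\begin{proof}
(i) The functions $g_i(s)=f_i(\Gamma(s))$ are Lipschitz on $[0,\bar s]$. By {\bf(A3)}, the partial sums over $j$ of $h1_{\{\theta_j=i\}}-\int_{(j-1)h}^{jh}p_i$ are bounded by $\delta_N$. Summation by parts gives
\[
\Big\|h\sum_{j\le k}g_{\theta_j}((j-1)h)-\int_0^{kh}\sum_ip_i(r)g_i(r)\,dr\Big\|\le C\delta_N.
\]
Choose $\rho>0$ with $2\rho\sup_{s\le\bar s}\|\Psi(s)\|\le1$. Within distance $\rho$ of the solution, inversion and the $f_i$ are uniformly Lipschitz. So the errors $e_k=\|\Gamma_k-\Gamma(kh)\|$ satisfy
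\[
e_k\le C\delta_N+Ch\sum_{j<k}e_j
\]
as long as $e_j\le\rho$ for $j<k$. For large $N$, induction and the discrete Gronwall inequality give $e_k\le Ce^C\delta_N\le\rho$ for all $k\le\bar sN$. Inversion gives (i), after enlarging $C$ for the finitely many remaining $N$.

(ii) Necessity follows from (i). Conversely, if the lower limit is finite, then by (i) it bounds $\|\Psi(s)\|$ on the maximal interval. Hence $\Gamma$ is Lipschitz there and has an invertible limit at the right endpoint. By maximality the interval is $[0,1]$.

(iii) Combine (i) with \eqref{eqN} and the Lipschitz continuity of $\Psi$.
\end{proof}

Since $\dot\Psi=-\sum_ip_i\Psi K_i\Psi^*M_i\Psi$ is cubic, a direct norm estimate gives global existence only for small $\gamma$. The rest of this section concerns data of arbitrary size.

\subsection{Two Types of Players}

\begin{theorem}\label{two}
Let {\bf(A1)}, {\bf(A2)} hold, $m=2$ and $\alpha=\gamma e^{\gamma^2}$. For every $N$ and every order of the players,
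\begin{equation}\label{bound}
\max_{k\le N}\|\Psi_k\|\le1+\gamma\alpha e^{2\alpha^2}.
\end{equation}
Consequently, under {\bf(A3)}, the depth equation has a global solution and \eqref{rate} holds.
\end{theorem}

For the proof, put $a_{ij}(k)=\|F_i\Psi_kL_j\|$. This measures how much a control of type $j$ affects the state cost of type $i$ after $k$ players have responded. By \eqref{wood}, for $l=\theta_k$ and any bounded $U,V$,
\begin{equation}\label{UV}
\|U\Psi_kV\|\le\|U\Psi_{k-1}V\|+h\,\|U\Psi_{k-1}L_l\|\;a_{ll}(k-1)\;\|F_l\Psi_{k-1}V\|.
\end{equation}

\begin{lemma}\label{boot}
For any $m$ and $\alpha\ge0$, if $a_{ij}(k)\le\alpha$ for all $i,j,k$, then \eqref{bound} holds.
\end{lemma}

\begin{proof}
Taking $(U,V)=(F_i,I)$ in \eqref{UV} shows that $\max_i\|F_i\Psi_k\|$ grows by at most the factor $1+h\alpha^2$ at each step. Taking $(U,V)=(I,L_j)$ gives the same for $\max_j\|\Psi_kL_j\|$. The product of these two maxima is therefore at most $\gamma e^{2\alpha^2}$. Now take $U=V=I$ and sum over $k$.
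\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Let $l=\theta_k$. By \eqref{contr},
\[
a_{ij}(k)\le a_{ij}(k-1)\qquad\text{whenever } i=l\text{ or }j=l.
\]
With two types, this applies to $a_{12}$ and $a_{21}$ at every step, whoever moves. Both therefore stay below $\gamma$. The only entry that can grow is $a_{ii}$ with $i\ne l$. For it, \eqref{UV} gives
\[
a_{ii}(k)\le a_{ii}(k-1)+h\,(a_{il}\,a_{ll}\,a_{li})(k-1)\le a_{ii}(k-1)+h\gamma^2a_{ll}(k-1).
\]
This inequality is linear, so $\max_ia_{ii}(k)\le\gamma(1+h\gamma^2)^k\le\alpha$. Apply Lemma \ref{boot} and Theorem \ref{limit}.
\end{proof}

\begin{Remark}\rm
The theorem covers games that have no equilibrium when the players move simultaneously. Take $n=2$, $T=1$, $A=C_\ell=0$, $B_i=\sqrt2e_i$, $R_i=1$, no running state costs, $G_1=(1,2)^\top(1,2)$ and $G_2=(2,1)^\top(2,1)$. With equally many players of each type, the Nash conditions give
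$\left(\begin{smallmatrix}2&2\\2&2\end{smallmatrix}\right)y(0)=\E\xi$. This has no solution for $\xi=e_1$.
\end{Remark}

\subsection{Three Types of Players}

Consider $n=d=1$, $T=5$, three types in cyclic order, and
\begin{equation}\label{ex}
-dy=\frac bN1_{[4,5]}(t)\sum_kv_k\,dt-z\,dW,\qquad \Lambda_i(X)=\frac12\E\int_{i-1}^iz^2dt,\qquad R_i=1,
\end{equation}
where $b\ge0$ is a constant. Assumption {\bf(A3)} holds with $p_i\equiv1/3$.

\begin{theorem}\label{three}
There are filtrations $\mathcal G^1_t\subseteq\mathcal G^2_t\subseteq\mathcal G^3_t\subseteq\mathcal F_t$, a Gaussian terminal value $\xi$ with $\Lambda_i(X^0)>0$ for all $i$, and a number $b_*\in(0,\infty)$ such that the game \eqref{ex} has the following properties.

(i) For $b<b_*$ and $i=1,2,3$,
\[
\lim_{N\to\infty}\Lambda_i(X^N)=\frac{\Lambda_i(X^0)}{1-b^2/b_*^2}.
\]
In particular, for three types $\|\Psi_N\|$ has no bound in terms of an upper bound for $\gamma$.

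(ii) For $b\ge b_*$, the depth equation has no global solution, and $\max_{k\le N}\|\Psi_k\|\to\infty$.
\end{theorem}

We need a fact about infinite-dimensional spaces. It is a special case of a theorem of Magajna \cite{M13}, and sums of idempotents of the kind used below go back to Pearcy and Topping \cite{PT67}. We include a proof.

\begin{lemma}\label{mag}
On an infinite-dimensional Hilbert space $\HH$ there are positive invertible operators $\mathsf K_i,\mathsf M_i$ with $\mathsf K_1\le\mathsf K_2\le\mathsf K_3$ and $\sum_{i=1}^3\mathsf K_i\mathsf M_i=-I$.
\end{lemma}

\begin{proof}
On $\HH^2$, the operator $\operatorname{diag}(5,-3)$ is the sum of the two idempotents
$\frac12\left(\begin{smallmatrix}5&\pm5\\ \mp3&-3\end{smallmatrix}\right)$.
Since $\HH^2\cong\HH$, it is orthogonally equivalent to each of $\operatorname{diag}(5,-3,-3)$, $\operatorname{diag}(-3,5,-3)$ and $\operatorname{diag}(-3,-3,5)$ on $\HH^3$. These three operators add up to $-I$. Hence $-I=q_1+\dots+q_6$ with bounded idempotents $q_j$.

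Identify $\HH$ with the external direct sum of the ranges of the $q_j$, and put $(\mathsf Aw)_j=q_j\sum_lw_l$. Then $\mathsf A^2=-\mathsf A$, and the six diagonal blocks of $\mathsf A$ are identities. Let $Z_1=I-5\mathsf A$, so that $(Z_1-I)(Z_1-6I)=0$. The diagonal blocks of $-I-Z_1$ equal $3I$. Write $-I-Z_1=Z_2+Z_3$, where $Z_2$ is block upper triangular with diagonal blocks $(1+j/7)I$, and $Z_3$ is block lower triangular with diagonal blocks $(2-j/7)I$.

Each $Z=Z_i$ is annihilated by a polynomial with distinct positive roots. Thus $Z=\sum_jd_jE_j$ with $d_j>0$, where the $E_j$ are idempotents with sum $I$ and $E_jE_l=0$ for $j\ne l$. Both $\mathsf M=\sum_jE_j^*E_j$ and $\mathsf MZ=\sum_jd_jE_j^*E_j$ are positive and invertible. So is $\mathsf K=\mathsf M^{-1}(\mathsf MZ)\mathsf M^{-1}$, and $Z=\mathsf K\mathsf M$. Finally, replace $(\mathsf K_i,\mathsf M_i)$ by $(t_i\mathsf K_i,\mathsf M_i/t_i)$ with suitable $t_i>0$ to order the $\mathsf K_i$.
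\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
{\it Step 1: the filtrations.} Apply Lemma \ref{mag} to $\HH=L^2(0,1)$, and identify $L^2(0,3)$ with $\HH^3$. With $\mathsf K_0=0$, define $\mathsf F:\HH\to L^2(0,3)$ and $\mathsf L:\HH^3\to\HH$ by
\[
\mathsf Fa=(\mathsf M_1^{1/2}a,\mathsf M_2^{1/2}a,\mathsf M_3^{1/2}a),\qquad \mathsf Lf=\sum_{j=1}^3(\mathsf K_j-\mathsf K_{j-1})^{1/2}f_j.
\]
Let $\HH^i\subseteq\HH^3$ consist of the first $i$ coordinates, and let $\mathsf L_i$ be the restriction of $\mathsf L$ to it. Then $\mathsf L_i\mathsf L_i^*=\mathsf K_i$.

Choose $\varepsilon>0$ so that $\mathsf V=\varepsilon\mathsf F\mathsf L$ is a contraction. There is an isometry $\mathsf J:\HH^3\to L^2(0,4)$ with $(\mathsf Jf)|_{(0,3)}=\mathsf Vf$. Indeed, it suffices to place an isometric copy of $(I-\mathsf V^*\mathsf V)^{1/2}f$ in $L^2(3,4)$. Write $W[g]=\int g\,dW$. Let $\mathcal G^i_t$ be trivial for $t<4$, and
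\[
\mathcal G^i_t=\sigma\{W[\mathsf Jf]:f\in\HH^i\},\qquad t\ge4,
\]
in both cases augmented by the null sets. These filtrations are nested. Take $\xi=W[\mathsf Fa]$ with $0\ne a\in\HH$. Then $\Lambda_i(X^0)=\frac12\langle\mathsf M_ia,a\rangle>0$.

{\it Step 2: splitting the game.} On $[0,4]$, $z$ is the martingale integrand of $\xi+bh\sum_k\int_4^5v_kdt$. The controls $1_{[4,5]}W[\mathsf Jf]$ with $f\in\HH^i$ form a closed subspace $\UU_i'\subseteq\UU_i$, isometric to $\HH^i$. If player $k$ uses such a control with $f=f^k$, then $z$ is deterministic on $[0,3]$ and equals
\[
\mathsf F\Big(a+b\varepsilon h\sum_k\mathsf L_{\theta_k}f^k\Big).
\]

Now let $v\in\UU_i$ be orthogonal to $\UU_i'$, and put $\zeta=\int_4^5v\,dt$. For $g\in L^2(0,4)$, Gaussian conditioning gives $\E[W[g]\,|\,\mathcal G^i_4]=W[\mathsf Jf]$ for some $f\in\HH^i$. Since $\zeta$ is $\mathcal G^i_4$-measurable, $\E[\zeta W[g]]=0$. Thus the martingale integrand of $\zeta$ has mean zero at almost every time.

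It follows that the costs contain no cross terms between the spaces $\UU_i'$ and their complements. The game is the direct sum of two games of the form \eqref{abs}, and \eqref{rec} is block diagonal for this sum. The second game has uncontrolled state zero and contributes nothing. The first has state space $\HH$, uncontrolled state $a$, and operators $b^2\varepsilon^2\mathsf K_i$ and $\mathsf M_i$.

{\it Step 3: the explicit solution.} The depth equation of the first game is
\[
\dot\Gamma=\tfrac13b^2\varepsilon^2\sum_{i=1}^3\mathsf K_i\Gamma^{-*}\mathsf M_i,\qquad\Gamma(0)=I.
\]
Put $b_*^2=3/(2\varepsilon^2)$. By Lemma \ref{mag}, the solution is $\Gamma(s)=(1-sb^2/b_*^2)^{1/2}I$. In the original game, $\Psi_kX^0$ is the state produced when only the last $k$ players act. Theorem \ref{limit}(i), applied to the first game, therefore gives
\[
\Lambda_i\big(\Psi_{\lfloor sN\rfloor}X^0\big)\longrightarrow\frac{\Lambda_i(X^0)}{1-sb^2/b_*^2}\qquad\text{for } s\in[0,1]\text{ with }sb^2<b_*^2.
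\]
For $b<b_*$, take $s=1$. For $b\ge b_*$, let $s\uparrow b_*^2/b^2$ and use Theorem \ref{limit}(ii).
\end{proof}

\subsection{Any Number of Types}

The identity in Lemma \ref{mag} is impossible for matrices, because $\operatorname{tr}(\mathsf K\mathsf M)\ge0$. Cases (b) and (c) below rest on a nonlinear form of this obstruction: the determinant of $\Gamma_k$ never decreases.

\begin{theorem}\label{many}
Let {\bf(A1)--(A3)} hold, with any finite $m$. The depth equation has a global solution, and \eqref{rate} holds, in each of the following cases.

(a) All types have the same state cost.

(b) $Q_i=0$ and $S_{i\ell}=0$ for all $i,\ell$.

(c) All coefficients and weights are deterministic, $C_\ell=0$ for all $\ell$, and each $\mathcal G^i_t$ is the augmented filtration of $\{W_\ell:\ell\in O_i\}$ for some $O_i\subseteq\{1,\dots,d\}$.
\end{theorem}

We recall the following facts on Fredholm determinants from \cite[Chapters IV and V]{GK69}. The determinant is multiplicative, and $\det(I+UV)=\det(I+VU)$ if both products are of trace class. For $E$ of trace class with $I+E$ invertible,
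\begin{equation}\label{GK}
|\det(I+E)|\le e^{\|E\|_1},\qquad \|(I+E)^{-1}\|\,|\det(I+E)|\le e^{\|E\|_1}.
\end{equation}

\begin{lemma}\label{det}
In a game of the form \eqref{abs}, suppose that for every $i$ either $\|L_i\|_2\|F_i\|\le g$ or $\|L_i\|\|F_i\|_2\le g$. If $N\ge g^2e^{4g^2}$, then $\|\Psi_k\|\le e^{2g^2}$ for all $k\le N$.
\end{lemma}

\begin{proof}
Put $\alpha_j=\|H_j\|_2\le g\|\Psi_{j-1}\|$. Since $\Gamma_j-\Gamma_{j-1}=hL_{\theta_j}H_j^*F_{\theta_j}$, we have
\[
\|\Gamma_j-\Gamma_{j-1}\|_1\le hg\alpha_j,\qquad \frac{\det\Gamma_j}{\det\Gamma_{j-1}}=\det(I+hH_jH_j^*)\ge1+h\alpha_j^2.
\]
Suppose the bound holds for all indices below $k$. Then $h\alpha_j^2\le1$ for $j\le k$. Let $\Sigma=h\sum_{j\le k}\alpha_j^2$. Using $\log(1+x)\ge x/2$ on $[0,1]$, then \eqref{GK}, then the Cauchy--Schwarz inequality, we get
\[
\tfrac12\Sigma\le\log\det\Gamma_k\le\|\Gamma_k-I\|_1\le g\sqrt\Sigma.
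\]
Hence $\sqrt\Sigma\le2g$ and $\|\Gamma_k-I\|_1\le2g^2$. As $\det\Gamma_k\ge1$, the second inequality in \eqref{GK} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
By Theorem \ref{limit}, it suffices to bound $\Psi_k$ uniformly for large $N$.

(a) All $F_i$ equal one operator $F$. By \eqref{contr}, $\|F\Psi_k\|\le\|F\|$. Thus $a_{ij}(k)\le\gamma$, and Lemma \ref{boot} applies.

(b) Each $F_i$ has rank at most $n$, so Lemma \ref{det} applies.

(c) The Wiener chaos expansion identifies a square-integrable random variable with a square-integrable kernel on the set of finite sequences
\[
\omega=((r_1,\ell_1),\dots,(r_q,\ell_q)),\qquad 0<r_1<\dots<r_q<T,\quad q\ge0.
\]
Put $r(\omega)=r_q$ and $r(\emptyset)=0$. Conditioning on $\mathcal F_t$ multiplies the kernel by $1_{\{r(\omega)\le t\}}$. An adapted control belongs to $\UU_i$ exactly when its kernel vanishes unless all $\ell_j\in O_i$.

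Taking kernels in \eqref{state} gives, for almost every $\omega$,
\[
-\dot y(t;\omega)=Ay(t;\omega)+h\sum_kB_{\theta_k}v_k(t;\omega)\quad\text{on }[r(\omega),T],\qquad y(T;\omega)=\xi(\omega).
\]
The initial value $y(r(\omega);\omega)$ is $y(0)$ if $\omega=\emptyset$. Otherwise it is the kernel of $z_{\ell_q}(r_q)$ at the sequence $\omega$ with its last entry removed.

Thus $\XX$ is the direct integral of the spaces $\R^n\times L^2(r(\omega),T;\R^n)$, and $L_i$ and $M_i$ act fibre by fibre. On the fibre $\omega$, the operator $M_i$ multiplies the first component by $G_i$ or $S_{i\ell_q}(r_q)$, and the second by $Q_i$. The operator $L_i$ is either zero or an integral operator on a bounded interval, with kernel bounded uniformly in $\omega$. So Lemma \ref{det} applies on almost every fibre with one constant $g$. The recursion \eqref{rec} also acts fibre by fibre, and the bound follows.
\end{proof}

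\section{The Problem with a Common State Cost}

In this section $\Lambda_i=\Lambda$ for all $i$. We drop the type index from $M,F,G,Q,S_\ell$. The types may still differ in $\mathcal G^i$, $B_i$ and $R_i$.

\subsection{The Limiting Cost and Controls}

For $c\in[0,\infty)^m$, consider the control problem
\begin{equation}\label{team}
V(c)=\min_{u_i\in\UU_i}\Big\{\Lambda\Big(X^0+\sum_ic_iL_iu_i\Big)+\frac12\sum_ic_i\|u_i\|^2\Big\}.
\end{equation}
Put $K^c=\sum_ic_iK_i$. The operators $K^cM$ and $FK^cF\ge0$ have the same nonzero spectrum. The first-order conditions give the optimal state, optimal controls and value:
\begin{equation}\label{teamsol}
X^c=(I+K^cM)^{-1}X^0,\quad u_i^c=-L_i^*MX^c,\quad V(c)=\tfrac12\big\langle(I+FK^cF)^{-1}FX^0,FX^0\big\rangle.
\end{equation}
Let $p^N_i$ be the fraction of players of type $i$. If the players moved simultaneously, their first-order conditions would be $v_k=-L_{\theta_k}^*MX$. The unique Nash state is therefore $X^c$ with $c=p^N$.

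\begin{theorem}\label{value}
Let {\bf(A1)}, {\bf(A2)} hold, with a common state cost. For every $N$ and every order of the players,
\begin{equation}\label{sandwich}
\Big(1+\frac{\gamma^2}{2N}\Big)^{-1}V(2p^N)\le\Lambda(X^N)\le V(2p^N).
\end{equation}
Under {\bf(A3)}, put $\bar p=\int_0^1p(s)ds$. Then the equilibrium costs of all players converge uniformly to $V(2\bar p)$. This limit depends on the order only through $\bar p$, and it cannot increase when a filtration is enlarged. It is at least the limiting Nash cost $\Lambda(X^{\bar p})$, with equality only if $u_i^{\bar p}=0$ whenever $\bar p_i>0$.
\end{theorem}

\begin{proof}
The same game has the form \eqref{abs} with state $FX$, control operators $FL_i$ and state weight $I$. Put $a=FX^0$ and $\mathcal K_i=FK_iF$. In this representation, \eqref{rec} reads $\widetilde\Gamma_k=\widetilde\Gamma_{k-1}+h\mathcal K_{\theta_k}\widetilde\Gamma_{k-1}^{-*}$. Hence $\Delta_k=\widetilde\Gamma_k\widetilde\Gamma_k^*$ satisfies
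\[
\Delta_k=\Delta_{k-1}+2h\mathcal K_{\theta_k}+h^2\mathcal K_{\theta_k}\Delta_{k-1}^{-1}\mathcal K_{\theta_k},\qquad \Lambda(X^N)=\tfrac12\langle\Delta_N^{-1}a,a\rangle.
\]
In particular $\Delta_k\ge I$. The last term of the recursion therefore lies between $0$ and $h^2\gamma^2\mathcal K_{\theta_k}$. Summing over $k$,
\[
I+2\sum_ip_i^N\mathcal K_i\le\Delta_N\le\Big(1+\frac{\gamma^2}{2N}\Big)\Big(I+2\sum_ip_i^N\mathcal K_i\Big).
\]
Inversion and \eqref{teamsol} give \eqref{sandwich}.

By Theorem \ref{many}(a) the controls are uniformly bounded, so each control cost is $O(1/N)$. Since $V$ is continuous, the costs converge to $V(2\bar p)$. Enlarging a filtration enlarges the admissible set in \eqref{team}.

Finally, let $\mathcal K=\sum_i\bar p_i\mathcal K_i$. Then $\Lambda(X^{\bar p})=\frac12\langle(I+\mathcal K)^{-2}a,a\rangle$, and $(1+x)^{-2}<(1+2x)^{-1}$ for $x>0$. The spectral theorem gives the comparison, with equality only if $\mathcal Ka=0$. In that case $L_i^*MX^0=0$ whenever $\bar p_i>0$, so $X^{\bar p}=X^0$ and these controls vanish.
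\end{proof}

For $s\in[0,1]$, let $\mu_s$ be the arcsine law on $[2s,2]$. It is the law of $1+s+(1-s)\cos\varphi$ when $\varphi$ is uniform on $[0,\pi]$.

\begin{theorem}\label{arcsine}
Let {\bf(A1)--(A3)} hold, with a common state cost and constant frequencies $p(s)\equiv p$. Then $\Gamma(s)=(I+2sK^pM)^{1/2}$, and
\begin{equation}\label{mix}
X^\infty=\int X^{\lambda p}\,\mu_0(d\lambda),\qquad v_i^\infty(s)=\int u_i^{\lambda p}\,\mu_s(d\lambda).
\end{equation}
\end{theorem}

\begin{proof}
The spectrum of $Y=K^pM$ lies in $[0,\infty)$. So the holomorphic functional calculus defines the principal root $\Gamma(s)=(I+2sY)^{1/2}$. From $Y^*M=MY$ we get $\Gamma^{-*}M=M\Gamma^{-1}$. Hence $K^p\Gamma^{-*}M=Y\Gamma^{-1}=\dot\Gamma$, which is \eqref{depth}. Consequently,
\[
X^\infty=(I+2Y)^{-1/2}X^0,\qquad v_i^\infty(s)=-L_i^*M(I+2sY)^{-1/2}(I+2Y)^{-1/2}X^0.
\]
The formula $\pi^{-1}\int_0^\pi(a+b\cos\varphi)^{-1}d\varphi=(a^2-b^2)^{-1/2}$, valid for $a>|b|$, gives
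\[
\int\frac{\mu_s(d\lambda)}{1+\lambda x}=(1+2sx)^{-1/2}(1+2x)^{-1/2}
\]
for $x\ge0$, and hence for $\operatorname{Re}x>-1/2$. Substitute $Y$ for $x$ and use \eqref{teamsol}.
\end{proof}

Thus the top leader uses the control $u_i^{2p}$, as if he were in a simultaneous game with twice the total capacity. In the scalar case, the recursion $\Gamma\mapsto\Gamma+h\kappa/\Gamma$ and its arcsine limit are those underlying Muraki's monotone central limit theorem \cite{M01}.

\subsection{Representation by Riccati Equations}

We now take the setting of \cite{ZS19}: $m=d=2$, deterministic coefficients and weights, $\mathcal G^1_t$ generated by $W_1$, and $\mathcal G^2_t=\mathcal F_t$. The state cost is still common. We solve \eqref{team} by adapting the decoupling method of Lim and Zhou \cite{LZ01}.

Write $\hat w(t)=\E[w(t)|\mathcal G^1_t]$, and put
\[
D_i=c_iB_iR_i^{-1}B_i^\top,\qquad \mathcal R_\ell(P)=C_\ell(I+PS_\ell)^{-1}PC_\ell^\top.
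\]
Consider
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P_2+AP_2+P_2A^\top-P_2QP_2+\mathcal R_1(P_2)+\mathcal R_2(P_2)+D_2=0,\\
&\dot P_1+AP_1+P_1A^\top-P_1QP_1+\mathcal R_1(P_1)+\mathcal R_2(P_2)+D_1+D_2=0,\\
&P_1(T)=P_2(T)=0.
\end{aligned}\right.
\end{equation}
Define operators on random vectors by $\mathbf P_1w=P_1\hat w+P_2(w-\hat w)$ and $\mathbf P_2w=P_2w$. Let $(\phi,\eta)$ solve
\begin{equation}\label{phi}
-d\phi=\Big[(A-\mathbf P_1Q)\phi+\sum_\ell C_\ell(I+\mathbf P_\ell S_\ell)^{-1}\eta_\ell\Big]dt-\sum_\ell\eta_\ell\,dW_\ell,\qquad\phi(T)=\xi.
\end{equation}
Finally, let $x$ start from $x(0)=(I+GP_1(0))^{-1}G\phi(0)$ and solve
\begin{gather}
dx=(A^\top x+Qy)dt+\sum_\ell(C_\ell^\top x+S_\ell z_\ell)dW_\ell,\label{x}\\
y=\phi-\mathbf P_1x,\qquad z_\ell=(I+\mathbf P_\ell S_\ell)^{-1}(\eta_\ell-\mathbf P_\ell C_\ell^\top x).\label{yz}
\end{gather}

\begin{theorem}\label{riccati}
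In the setting of this subsection, for every $c\in[0,\infty)^2$, the system \eqref{ric} has a unique solution with $P_1,P_2\ge0$, and \eqref{phi}--\eqref{yz} are uniquely solvable. We have
\[
X^c=(y(0),y,z),\qquad u_1^c=-R_1^{-1}B_1^\top\hat x,\qquad u_2^c=-R_2^{-1}B_2^\top x,
\]
and
\begin{equation}\label{V}
2V(c)=\langle x(0),\phi(0)\rangle+\E\int_0^T\Big[\langle Q\phi,\phi\rangle+\sum_\ell\big\langle(I+S_\ell\mathbf P_\ell)^{-1}S_\ell\eta_\ell,\eta_\ell\big\rangle\Big]dt.
\end{equation}
\end{theorem}

\begin{proof}
For $P,S\ge0$,
\[
(I+PS)^{-1}P=P-PS^{1/2}(I+S^{1/2}PS^{1/2})^{-1}S^{1/2}P\ge0.
\]
So the first equation in \eqref{ric} is the Riccati equation of the forward LQ problem
\[
d\chi=(A^\top\chi+Q^{1/2}w_0)dt+\sum_\ell(C_\ell^\top\chi+S_\ell^{1/2}w_\ell)dW_\ell
\]
with running cost $\langle D_2\chi,\chi\rangle+|w|^2$. The second has the same form, with the single noise $W_1$ and the state weight $D_1+D_2+\mathcal R_2(P_2)\ge0$. Such an equation has a unique bounded nonnegative solution whenever the data are bounded, the state weights are nonnegative and the control weight is uniformly positive \cite{T03}. The coefficients of \eqref{phi} and \eqref{x} are then uniformly bounded operators on $L^2(\Omega)$ that preserve adaptedness. The usual contraction arguments give unique solutions.

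Since $W_1$ and $W_2$ are independent, the equation for $\hat x$ is obtained from \eqref{x} by conditioning the integrands and deleting the $dW_2$ term. Therefore
\[
d(\mathbf P_1x)=\big[\dot{\mathbf P}_1x+\mathbf P_1(A^\top x+Qy)\big]dt+\sum_\ell\mathbf P_\ell(C_\ell^\top x+S_\ell z_\ell)dW_\ell.
\]
Subtract this from $d\phi$. Use the second equation of \eqref{ric} on $\hat x$ and the first on $x-\hat x$. The result is
\[
-dy=\Big[Ay+\sum_\ell C_\ell z_\ell-D_1\hat x-D_2x\Big]dt-\sum_\ell z_\ell\,dW_\ell,\qquad y(T)=\xi,\qquad x(0)=Gy(0).
\]
Put $X=(y(0),y,z)$. It\^o's formula for the product of $x$ and the $y$-component of $L_iv$ gives $\langle MX,L_iv\rangle=\E\int_0^T\langle B_i^\top x,v\rangle dt$. Thus $L_i^*MX=R_i^{-1}B_i^\top\E[x(t)|\mathcal G^i_t]$, and the last display says that $X=X^0-K^cMX$. By \eqref{teamsol}, this identifies $X^c$ and $u_i^c$.

It\^o's formula for $\langle x,y\rangle$ gives $2V(c)=\E\langle x(T),\xi\rangle$. Now apply it to $\langle x,\phi\rangle$, using
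\[
C_\ell^\top x+S_\ell z_\ell=(I+S_\ell\mathbf P_\ell)^{-1}(C_\ell^\top x+S_\ell\eta_\ell).
\]
Since $\mathbf P_\ell$ is self-adjoint on $L^2(\Omega)$, the integral terms containing $x$ cancel in expectation. What remains is \eqref{V}.
\end{proof}

\begin{Remark}\rm
If only the partially informed type acts, then $c_2=0$ and $P_2=0$, so $C_2$ does not appear in the equation for $P_1$. This differs from the follower's Riccati equation in the 2019 version of \cite{ZS19}. The auxiliary BSDE there has no $dW_2$ term, whereas \eqref{phi} needs one in general. None of our proofs uses a result of \cite{ZS19}.
\end{Remark}

\section{Application to Pension Fund Management Problem}

We take the pension model of \cite{ZS19}, with benefit outgo and normal cost equal to zero, and give it $N$ contributors. The interest rate $r$ and the market prices of risk $\vartheta_1,\vartheta_2$ are bounded and deterministic. The fund must meet a liability $\xi$, and so it satisfies
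\[
dy=\Big[ry+\vartheta_1z_1+\vartheta_2z_2+\frac1N\sum_kv_k\Big]dt+z_1dW_1+z_2dW_2,\qquad y(T)=\xi.
\]
Members of type 1 observe only the first stock, that is, $W_1$. Members of type 2 observe both stocks. With a discount rate $\beta$, member $k$ minimizes
\[
J_k=y(0)^2+\frac1{2N}\E\int_0^Te^{-\beta t}v_k(t)^2dt.
\]

Let $d\rho=-\rho(r\,dt+\vartheta_1dW_1+\vartheta_2dW_2)$ with $\rho(0)=1$, and put $y^0=\E[\rho(T)\xi]$. It\^o's formula gives
\[
y(0)=y^0-\frac1N\sum_k\E\int_0^T\rho v_k\,dt.
\]
This is \eqref{abs} with state space $\R$, $M_i=2$ and $K_i=\kappa_i$, where
\[
\kappa_i=\E\int_0^Te^{\beta t}\E[\rho(t)|\mathcal G^i_t]^2dt=\int_0^T\exp\Big(\beta t+\int_0^t\Big(\sum_{\ell\le i}\vartheta_\ell^2-2r\Big)du\Big)dt.
\]
Under {\bf(A3)}, put $\kappa(s)=\int_0^s(p_1\kappa_1+p_2\kappa_2)du$. The depth equation gives $\Gamma(s)=\sqrt{1+4\kappa(s)}$. Hence the limiting initial reserve and contribution rates are
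\[
y^\infty(0)=\frac{y^0}{\sqrt{1+4\kappa(1)}},\qquad v_i^\infty(s)(t)=\frac{2y^\infty(0)}{\sqrt{1+4\kappa(s)}}\,e^{\beta t}\,\E[\rho(t)|\mathcal G^i_t].
\]

Suppose that $y^0>0$. Among members of one type, those who commit earlier contribute less. The reserve depends on how many members are fully informed, but not on where they stand in the hierarchy. With simultaneous decisions the reserve would be $y^0/(1+2\kappa(1))$. The hierarchy therefore multiplies the required reserve by
\[
\frac{1+2\kappa(1)}{\sqrt{1+4\kappa(1)}}>1,
\]
and this factor grows like $\sqrt{\kappa(1)}$ when $\kappa(1)$ is large.

\section{Concluding Remarks}

For the LQ games of Section 2 with convergent type frequencies, the many-level limit is governed by the depth equation for as long as its solution exists. That solution is always global for two types, and it can blow up for three. With a common state cost, the limiting cost comes from one control problem.

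Two questions remain open. The filtrations in Theorem \ref{three} are not generated by components of $W$. For filtrations that are, we do not know whether three or more types with different running costs can cause blow-up when the generator depends on $z$. We also have not determined the behavior of the full equilibrium $X^N$ in Theorem \ref{three} when $b\ge b_*$.

\begin{thebibliography}{99}\small
\bibitem{BPZ26} A. Badev, M. Pavlov, B. Zlatanov, Equilibrium in the canonical Stackelberg triopoly via response functions and fixed point theory, arXiv:2604.26487, 2026.
\bibitem{CS26} W. Chen, J. Shi, Leader-follower linear-quadratic stochastic graphon games, arXiv:2601.22429, 2026.
\bibitem{FHH22} X. Feng, Y. Hu, J. Huang, Backward Stackelberg differential game with constraints: a mixed terminal-perturbation and linear-quadratic approach, {\it SIAM J. Control Optim.} 60 (2022).
\bibitem{GK69} I. C. Gohberg, M. G. Krein, {\it Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., 1969.
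\bibitem{H18} T. Hinnosaar, Optimal sequential contests, arXiv:1802.04669, 2018.
\bibitem{HWX09} J. Huang, G. Wang, J. Xiong, A maximum principle for partial information backward stochastic control problems with applications, {\it SIAM J. Control Optim.} 48 (2009), 2106--2117.
\bibitem{LY18} N. Li, Z. Yu, Forward-backward stochastic differential equations and linear-quadratic generalized Stackelberg games, {\it SIAM J. Control Optim.} 56 (2018).
\bibitem{LZ01} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, {\it SIAM J. Control Optim.} 40 (2001), 450--474.
\bibitem{M13} B. Magajna, Sums of products of positive operators and spectra of L\"uders operators, {\it Proc. Amer. Math. Soc.} 141 (2013).
\bibitem{MB18} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games, {\it Automatica} 97 (2018), 200--213.
\bibitem{M01} N. Muraki, Monotonic independence, monotonic central limit theorem and monotonic law of small numbers, {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 4 (2001), 39--58.
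\bibitem{PP90} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, {\it Systems Control Lett.} 14 (1990), 55--61.
\bibitem{PT67} C. Pearcy, D. Topping, Sums of small numbers of idempotents, {\it Michigan Math. J.} 14 (1967), 453--465.
\bibitem{R90} A. J. Robson, Stackelberg and Marshall, {\it Amer. Econom. Rev.} 80 (1990), 69--82.
\bibitem{SWX16} J. Shi, G. Wang, J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications, {\it Automatica} 63 (2016), 60--73.
\bibitem{S52} H. von Stackelberg, {\it Marktform und Gleichgewicht}, Springer, 1934.
\bibitem{T03} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, {\it SIAM J. Control Optim.} 42 (2003), 53--75.
\bibitem{V94} H. R. Varian, Sequential contributions to public goods, {\it J. Public Econom.} 53 (1994), 165--186.
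\bibitem{WWY} G. Wang, W. Wang, Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, arXiv:2012.08032, 2020.
\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game, {\it SIAM J. Control Optim.} 41 (2002), 1015--1041.
\bibitem{ZS19} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with partial information, arXiv:1910.10299, 2019.
\end{thebibliography}

\end{document}
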